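# The Complexity of Adversarially Robust Proper Learning of Halfspaces at a Typical Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient distribution-independent agnostic learners for adversarially robust halfspaces guarantee a smaller radius than the one at which they are compared with the optimum, because competing at the same radius is NP-hard. We ask how many radii can be hard for a single distribution. For $L_p$ perturbations with $1<p\le\infty$, we give a proper learner that needs no slack at most radii in a given interval. Assuming Gap-ETH, the exponent of its running time is optimal up to a constant factor. We also obtain a dichotomy under ETH: for radii of constant size, a constant-factor approximation at a typical radius is possible in polynomial time if and only if $2\le p<\infty$.

## 1 Introduction

A classifier is adversarially robust if small perturbations of a test point do not make it err. What counts as small is a modeling choice. The radius is seldom known precisely, and classifiers are routinely evaluated over a range of radii. Hardness proofs, on the other hand, fix the radius first and then build a distribution around it. This paper studies how much of the hardness of robust learning survives when the distribution is fixed first.

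We work with halfspaces in the distribution-independent agnostic PAC model. Let $1<p\le\infty$, let $q$ be the dual exponent, and let $\mathbb B_p^d$ be the unit $L_p$ ball in $\mathbb R^d$. For a distribution $\mathcal D$ on $\mathbb B_p^d\times\{\pm1\}$ and $r\in\mathbb R$, define
$$
\mathrm{err}_r(w)=\Pr_{(x,y)\sim\mathcal D}\big[y\langle w,x\rangle\le r\big],
\qquad
\mathrm{OPT}_r=\inf_{w\in\mathbb B_q^d}\mathrm{err}_r(w).
$$
If $\|w\|_q=1$ and $r\geq 0$, then $\mathrm{err}_r(w)$ is the robust risk of the halfspace $w$ under $L_p$ perturbations of size $r$, where landing on the hyperplane counts as an error.

For $p\ge2$, Diakonikolas, Kane and Manurangsi [DKM20] find $w\in\mathbb B_q^d$ with
$$
\mathrm{err}_{(1-\nu)r}(w)\le(1+\delta)\,\mathrm{OPT}_r+\epsilon
$$
in time $(1/\delta)^{O(p/(\nu r)^2)}\mathrm{poly}(d/\epsilon)$, with $\log d$ in place of $p$ when $p=\infty$. They justify the slack $\nu$ by proving that, for $\nu=0$ and $p=\infty$, every constant-factor approximation is NP-hard. Their hard instance is tuned to one value of $r$. This suggests the following question.

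> *Can a single distribution be hard at most radii, or is the slack needed only at a few exceptional ones?*

We formalize the question by drawing the radius at random after the distribution has been chosen.

**Definition 1.** Let $0<\gamma\le1/2$, $0<\sigma\le1$, $0\le\delta\le1$ and $0<\epsilon<1$. A *typical-radius learner* receives samples from an arbitrary $\mathcal D$ and a radius $r$ drawn uniformly from $[\gamma,(1+\sigma)\gamma]$. It outputs $w\in\mathbb B_q^d$ such that, with probability at least $0.99$ over $r$, the samples and its coins,
$$
\mathrm{err}_r(w)\le(1+\delta)\,\mathrm{OPT}_r+\epsilon .
$$

The same radius appears on both sides, and the data are not perturbed in any way. The case $\delta=0$ is the unrelaxed agnostic guarantee.

### 1.1 Our Contributions

The accuracy parameters enter our exponents only through
$$
\Lambda=\psi(1),\qquad\text{where}\quad \psi(a)=\int_0^a\frac{ds}{\delta s+\epsilon}.
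$$
Thus $\Lambda=\Theta(\log(1/\epsilon))$ for constant $\delta>0$ and small $\epsilon$, and $\Lambda=1/\epsilon$ for $\delta=0$. Let $\theta=\sigma\gamma/\Lambda$ and
$$
M_p=\begin{cases}
1/(\gamma\,\theta^{\,q-1}) & 1<p<2,\\
p/(\gamma\,\theta) & 2\le p<\infty,\\
\ln(2d)/\theta^2 & p=\infty .
\end{cases}
$$
Hidden constants may depend on $p$ only when $p<2$. Our algorithmic result is the following.

**Theorem 2 (Learning at a Typical Radius).** *For every $1<p\le\infty$, there is a typical-radius learner that draws $O(d/\epsilon^2)$ samples and runs in time $2^{O(M_p)}\cdot\mathrm{poly}(d/\epsilon)$.*

For $\sigma=1$, the factor $2^{O(M_p)}$ takes the following values.

| | constant $\delta>0$ | $\delta=0$ |
|---|---|---|
| $1<p<2$ | $2^{O(\log^{q-1}(1/\epsilon)/\gamma^q)}$ | $2^{O(1/(\epsilon^{q-1}\gamma^q))}$ |
| $2\le p<\infty$ | $(1/\epsilon)^{O(p/\gamma^2)}$ | $2^{O(p/(\epsilon\gamma^2))}$ |
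| $p=\infty$ | $d^{O(\log^2(1/\epsilon)/\gamma^2)}$ | $d^{O(1/(\epsilon\gamma)^2)}$ |

In particular, the running time is polynomial when $p\ge2$, $\gamma$, $\sigma$ and $\delta>0$ are finite constants.

For comparison, one can run the algorithm of [DKM20] with slack $\nu=\Theta(\sigma/\Lambda)$. The resulting exponent is of order $p\Lambda^2\log(1/(\delta+\epsilon))/(\sigma\gamma)^2$, which gives only quasi-polynomial time. We remove the logarithm for all $p\geq 2$, and a further factor of $\Lambda/\sigma$ for finite $p$.

Our second result shows that $M_p$ is the correct exponent, whichever of the parameters makes it large.

**Theorem 3 (Tight Running Time Lower Bound).** *Assuming randomized Gap-ETH, there is a constant $c>0$ for which the following holds. Let $p,d,\gamma,\sigma,\delta,\epsilon$ be functions of $n$, computable in time $\mathrm{poly}(n)$, where either $p\ge2$ or $p\in(1,2)$ is fixed. Suppose that*
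$$
\gamma\le1/6,\qquad \delta+\epsilon\le c,\qquad M_p=\Theta(n),\qquad n^9\le d\le2^{o(n)},
$$
*and that $d\ge4^p$ if $p$ is finite. Then no typical-radius learner runs in time $2^{o(M_p)}$ on these parameters.*

Taking $\sigma=1/n$ and $d=n^9$ shows that, for each fixed $2\le p<\infty$, a learner that works at *every* radius needs time $2^{d^{\Omega(1)}}$. The exceptional radii in Theorem 2 are therefore unavoidable.

Outside the range $2\le p<\infty$, the problem stays hard even if we accept a large approximation ratio at a small fraction of the radii.

**Theorem 4 (Lower Bound for Every Constant Ratio).** *Let $k_p=q-1$ for $1<p<2$, and let $k_\infty=3$. Fix such a $p$ and constants $\alpha\ge1$, $\kappa\in(0,1)$, $\gamma\le1/6$, $\sigma\le 1$ and $k<k_p$. Assuming randomized ETH, no algorithm running in time $2^{O(\log^k(d/\epsilon))}$ can, for every $\mathcal D$, output $w\in\mathbb B_q^d$ with $\mathrm{err}_r(w)\le\alpha\,\mathrm{OPT}_r+\epsilon$ with probability at least $\kappa$, where $r$ is uniform in $[\gamma,(1+\sigma)\gamma]$.*

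Since $k_p>1$, Theorems 2 and 4 together give the dichotomy stated in the abstract. With constant slack and radius, both $L_2$ and $L_\infty$ admit polynomial-time learners [DKM20]. At a typical radius without slack, only $L_2$ does.

### 1.2 Related Work

Proper agnostic learning with slack in the margin was studied in [BS00, DKM19, DKM20]. The closest work is [DKM20], from which we take the scheme of feeding randomly chosen mistakes to an online learner.

Several other ingredients are known. Bhattacharjee et al. [BHK+23] observed that the optimal robust risk changes little near a random radius, and used this to bound sample complexity. Our online learner for finite $p$ is Gilbert's algorithm [Gil66]. In Euclidean space, its linear dependence on the inverse slack is familiar from the coreset literature [HRZ07, GJ09, Cla10]. For $p=\infty$ we use multiplicative updates [Lit87]. The new algorithmic ingredients are a stability condition at all scales and a non-uniform rule for sampling mistakes that exploits it.

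Earlier efficient algorithms without slack restrict the data. They assume realizability [MGDS20], or they assume a log-concave or Gaussian marginal and bound the boundary volume of an improper hypothesis [LV25, LMV26]. Our model is a form of smoothed analysis [ST04] in which a single scalar is perturbed. It differs from smoothed agnostic learning [CKK+24, DK26], where the benchmark is evaluated on noisy inputs. We know of no earlier study of the computational complexity of robust learning at a typical radius.

### 1.3 Organization

Section 2 proves Theorem 2. Section 3 collects the facts used in our reductions. Theorems 3 and 4 are proved in Sections 4 and 5, and Section 6 lists open problems. Running times count arithmetic operations, including powers and exponentials.

## 2 Upper Bound: From Stable Radii to Learning without Slack

We first work with a fixed sample $S$. Replacing $(x,y)$ by $yx$, we regard $S$ as a multiset in $\mathbb B_p^d$. Let $\mathrm{err}^S_r(w)$ be the fraction of $x\in S$ with $\langle w,x\rangle\le r$, and let
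$$
f(r)=\min_{w\in\mathbb B_q^d}\mathrm{err}^S_r(w).
$$
The function $f:\mathbb R\to[0,1]$ is nondecreasing.

**Definition 5.** Let $\tau>0$ and $\Delta=\delta f(r)+\epsilon$. The radius $r$ is *$\tau$-stable* if

1. $f(r+\tau)\le f(r)+\Delta/2$, and
2. $f(r-s\tau)\ge f(r)-s\Delta$ for every $s>0$.

The first condition provides a competitor with slightly more margin than we need. The second implies that a nearly optimal halfspace has few mistakes just below the margin.

**Lemma 6.** *The radii that are not $\tau$-stable have Lebesgue measure at most $15\Lambda\tau$.*

*Proof.* The function $F=\psi\circ f$ is nondecreasing with values in $[0,\Lambda]$. If the first condition fails at $r$, then
$$
F(r+\tau)-F(r)\ge\frac{\Delta/2}{\Delta+\delta\Delta/2}\ge\frac13 .
$$
If the second fails for some $s$, then $F(r)-F(r-s\tau)\ge s\Delta/\Delta=s$.

In both cases, $r$ lies in a nondegenerate closed interval $I$ over which $F$ grows by at least $|I|/(3\tau)$. Any disjoint family of such intervals has total length at most $3\Lambda\tau$. By the Vitali covering lemma, there is a disjoint subfamily whose five-fold dilations cover all the intervals. ∎

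Next, we need online learners that make more progress on worse mistakes. If $\langle w,x\rangle\le r$, define the *depth* of this mistake as
$$
D_w(x)=1+\frac{r-\langle w,x\rangle}{\tau}\ \ge 1 .
$$

**Definition 7.** An online learner holds a vector $w_t\in\mathbb B_q^d$ and updates it on receiving $x_t\in\mathbb B_p^d$ with $\langle w_t,x_t\rangle\le r$. It has *budget* $B$ if
$$
\sum_t\sqrt{D_{w_t}(x_t)}\le B
$$
whenever some $w^*\in\mathbb B_q^d$ satisfies $\langle w^*,x_t\rangle\ge r+\tau$ for all $t$. On other sequences it may abort.

The main result of this section converts a budget into a success probability, with no further dependence on $\delta$ or $\epsilon$.

**Proposition 8.** *Suppose that $r$ is $\tau$-stable and that $\mathcal A$ is a polynomial-time online learner with budget $B$. Then there is a $\mathrm{poly}(|S|,d,B)$-time algorithm that, with probability at least $e^{-4B}$, returns $w\in\mathbb B_q^d$ with $\mathrm{err}^S_r(w)\le(1+\delta)f(r)+\epsilon$.*

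*Proof.* Let $T=\lfloor B\rfloor+1$. The algorithm is the following.

- For $t=1,\dots,T$:
  - Let $w_t$ be the current vector of $\mathcal A$, and let $E_t=\{x\in S:\langle w_t,x\rangle\le r\}$. Leave the loop if $E_t$ is empty.
  - Draw $x_t\in E_t$ with probability proportional to $D_{w_t}(x_t)^{-2}$, and feed it to $\mathcal A$. Leave the loop if $\mathcal A$ aborts.
- Return the $w_t$ with the smallest empirical error.

Let $w^*$ attain $f(r+\tau)$. Call $x$ *clean* if $\langle w^*,x\rangle>r+\tau$, and call $w$ *good* if $\mathrm{err}^S_r(w)\le f(r)+\Delta$.

Consider a round in which $w_t$ is not good, so that $X:=\mathrm{err}^S_r(w_t)-f(r)>\Delta$. By the first stability condition, the clean points of $E_t$ make up a fraction of $S$ that is at least
$$
\mathrm{err}^S_r(w_t)-f(r+\tau)\ge X/2 .
$$
By the second condition, for $u\ge1$ the points of $E_t$ with depth less than $u$ make up a fraction
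$$
\mathrm{err}^S_r(w_t)-\mathrm{err}^S_{r-(u-1)\tau}(w_t)\le X+(u-1)\Delta\le uX .
$$
Since $D^{-2}=\int_D^\infty2u^{-3}\,du$, it follows that
$$
\frac1{|S|}\sum_{x\in E_t}D_{w_t}(x)^{-2}\le\int_1^\infty2u^{-3}\cdot uX\,du=2X .
$$
Writing $D_t=D_{w_t}(x_t)$, we conclude that
$$
\mathbb E\big[\,4D_t^2\cdot\mathbf 1[x_t\text{ is clean}]\ \big|\ \text{earlier rounds}\big]\ge4\cdot\frac{X/2}{2X}=1. \tag{1}
$$

Let $Z$ be the product of the factors $4D_t^2\,\mathbf 1[x_t\text{ is clean}]$ over the rounds that precede the first good vector, or over all rounds if there is none. Applying (1) round by round gives $\mathbb E Z\ge1$.

Suppose that $Z\ne0$. Then all examples in the product are clean, so $\mathcal A$ does not abort on them and $\sum_t\sqrt{D_t}\le B$. In particular there are at most $B<T$ of them, so a good vector is reached. Moreover $Z\le e^{4B}$, because $4D^2\le e^{4\sqrt D}$ for $D\ge1$. Hence the algorithm succeeds with probability at least $\Pr[Z\ne0]\ge e^{-4B}$. ∎

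It remains to bound the budget.

**Lemma 9.** *For $r,\tau\in(0,1]$, there is a polynomial-time online learner with budget*
$$
B=\frac5r\Big(\frac{16p}{\tau}\Big)^{\max\{1,\,q-1\}}\quad\text{if }p<\infty,
\qquad\qquad
B=\frac{2\ln(2d)}{\tau^2}\quad\text{if }p=\infty .
$$

*Proof.* Fix a nonempty sequence and a vector $w^*$ as in Definition 7. Note that $r+\tau\le1$.

**Finite $p$.** Let $b=\max\{1,q-1\}$, so that $1+1/b=\min\{p,2\}$. For $v\ne0$, let $w(v)$ be the unit vector in $L_q$ with $\langle w(v),v\rangle=\|v\|_p$. We use the inequality
$$
\|v+u\|_p\le\|v\|_p+\langle w(v),u\rangle+2p\,\frac{\|u\|_p^{1+1/b}}{\|v\|_p^{1/b}}. \tag{2}
$$
For $p\ge2$, it follows by concavity of the square root from the standard bound (see, e.g., [GLS01])
$$
\|v+u\|_p^2\le\|v\|_p^2+2\|v\|_p\langle w(v),u\rangle+(p-1)\|u\|_p^2 .
$$
For $p<2$, the map $a\mapsto\mathrm{sgn}(a)|a|^{p-1}$ is $(p-1)$-Hölder with constant $2$. Therefore $|a+a'|^p\le|a|^p+p\,\mathrm{sgn}(a)|a|^{p-1}a'+2|a'|^p$. Summing over coordinates and using concavity of the $p$-th root gives (2).

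The learner starts with $w_1=0$ and sets $v_2=x_1$. For $t\ge2$, it aborts if $\|v_t\|_p<r+\tau$. Otherwise it uses $w_t=w(v_t)$ and updates by
$$
g_t=\|v_t\|_p-\langle w_t,x_t\rangle,\qquad
\lambda_t=r\Big(\frac{g_t}{16p}\Big)^{b},\qquad
v_{t+1}=v_t+\lambda_t(x_t-v_t).
$$
Since $0<g_t\le2$, we have $0<\lambda_t\le1$. Each $v_t$ is thus a convex combination of examples, so $\|v_t\|_p\ge\langle w^*,v_t\rangle\ge r+\tau$ and the learner does not abort.

Put $h_t=\|v_t\|_p-r$. Then $h_t\ge\tau$ and $g_t\ge\max\{h_t,\tau D_t\}$. Applying (2) with $\|u\|_p\le2\lambda_t$ gives
$$
h_{t+1}\le h_t-\lambda_tg_t+8p\lambda_t(\lambda_t/r)^{1/b}=h_t-\lambda_tg_t/2 .
$$
The function $h\mapsto h^{1/2-b}$ is convex and $b-1/2\ge1/2$. Therefore
$$
h_{t+1}^{1/2-b}-h_t^{1/2-b}
\ \ge\ \frac{h_t-h_{t+1}}{2h_t^{b+1/2}}
\ \ge\ \frac{r\,g_t^{b+1}}{4(16p)^b\,h_t^{b+1/2}}
\ \ge\ \frac{r\sqrt{\tau D_t}}{4(16p)^b}.
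$$
The left-hand sides sum to at most $\tau^{1/2-b}$, so $\sum_{t\ge2}\sqrt{D_t}\le(4/r)(16p/\tau)^b$. The first round has $D_1=(r+\tau)/\tau\le1/\tau$, which gives the stated budget.

**Infinite $p$.** The learner keeps a distribution $\pi_t$ on the $2d$ signed basis vectors, initially uniform, and $w_t$ is its mean. With $\lambda_t=\tau D_t=r+\tau-\langle w_t,x_t\rangle$, it sets
$$
\pi_{t+1}(e)\propto\pi_t(e)\exp(\lambda_t\langle e,x_t\rangle).
$$
Write $w^*$ as the mean of a distribution $\pi^*$ on the same vectors. By Hoeffding's lemma,
$$
\mathrm{KL}(\pi^*\|\pi_t)-\mathrm{KL}(\pi^*\|\pi_{t+1})\ge\lambda_t\langle w^*-w_t,x_t\rangle-\lambda_t^2/2\ge\lambda_t^2/2 .
$$
The initial divergence is at most $\ln(2d)$. Hence $\sum_t\sqrt{D_t}\le\sum_tD_t^2\le2\ln(2d)/\tau^2$. ∎

*Proof of Theorem 2.* Draw a sample $S$ of size $O(d/\epsilon^2)$. By the VC theorem for affine halfspaces, with probability $0.999$ we have $|\mathrm{err}^S_r(w)-\mathrm{err}_r(w)|\le\epsilon/6$ for all $w$ and $r$.

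We apply the results above with $\epsilon/2$ in place of $\epsilon$, which at most doubles $\Lambda$. Take $\tau=\theta/10^4$. Since $r$ is independent of $S$, Lemma 6 shows that $r$ is unstable with probability at most $30\Lambda\tau/(\sigma\gamma)=0.003$.

Lemma 9 gives $B=O(M_p)$. Run the algorithm of Proposition 8 independently $\lceil7e^{4B}\rceil$ times and keep the best output $w$. At a stable radius, all runs fail with probability at most $e^{-7}<0.001$. Outside these three events,
$$
\mathrm{err}_r(w)\le(1+\delta)(\mathrm{OPT}_r+\epsilon/6)+\epsilon/2+\epsilon/6\le(1+\delta)\mathrm{OPT}_r+\epsilon . \qquad∎
$$

## 3 Additional Background for Hardness Results

### 3.1 Exponential Time Hypotheses

Randomized ETH states that 3SAT on $n$ variables has no randomized $2^{o(n)}$-time algorithm. By the sparsification lemma [IPZ01], $n$ may equally denote the number of clauses. Randomized Gap-ETH [Din16, MR17] makes the same assertion about distinguishing satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses.

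We use Gap-ETH through NAE-3SAT, in which a clause is satisfied when its three literals are not all equal.

**Fact 10.** *Assuming Gap-ETH, there is $\zeta>0$ such that no randomized $2^{o(N)}$-time algorithm distinguishes satisfiable NAE-3SAT formulas on $N$ variables from those in which every assignment violates at least a $\zeta$ fraction of the clauses.*

To see this, first sample $O(n)$ clauses of the 3SAT formula. This preserves the gap up to a factor of two, by a Chernoff bound and a union bound over assignments. Then replace each clause $a\vee b\vee c$ by $\mathrm{NAE}(a,b,v)$ and $\mathrm{NAE}(\neg v,c,v_0)$, where $v$ is a fresh variable and $v_0$ is shared by all clauses.

### 3.2 Hardness of Label Cover

A Label Cover instance consists of a graph $(V,E)$, an alphabet $\Sigma$, and a set of satisfying pairs of labels for each edge. Its value is the largest fraction of edges satisfied by a labeling $V\to\Sigma$.

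**Theorem 11 ([MR10]).** *For every constant $\xi>0$, there is a polynomial-time reduction from 3SAT formulas of size $n$ to Label Cover instances of size $n^{1+o(1)}$ over a constant-size alphabet. Satisfiable formulas yield value $1$, and unsatisfiable formulas yield value at most $\xi$.*

### 3.3 Limited Independence

**Fact 12 (see [Ber97]).** *For every $k\geq 1$, there is an explicit uniform probability space of size at most $(2k)^4$ carrying $4$-wise independent uniform signs $\chi_1,\dots,\chi_k$. These satisfy $\mathbb E\,|\sum_ic_i\chi_i|\ge\|c\|_2/\sqrt3$ for all $c\in\mathbb R^k$.*

## 4 Tight Running Time Lower Bound

Theorem 3 follows from a reduction with the properties below. Throughout this section, $\zeta$ is as in Fact 10 and $C=\lceil30/\zeta\rceil$.

**Theorem 13 (Hardness Reduction).** *There is a constant $c_1>0$ for which the following holds. Suppose that $\gamma\le1/6$, that $\delta+\epsilon\le1/(4C)$, and that $d\ge4^p$ if $p$ is finite. Let $\Phi$ be an NAE-3SAT formula on $N$ variables, where $N\le c_1M_p$ and $2^{10}N^8\le d$.*

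*In time $\mathrm{poly}(|\Phi|,d,\Lambda)$, one can construct a finitely supported distribution $\mathcal D$, a union of intervals $H\subseteq[\gamma,(1+\sigma)\gamma]$, and numbers $A_r$ for $r\in H$, constant on each interval, such that:*

- *(Completeness) If $\Phi$ is satisfiable, then $\mathrm{OPT}_r\le A_r$ for all $r\in H$.*
- *(Soundness) If every assignment violates at least a $\zeta$ fraction of the clauses, then $\mathrm{OPT}_r>(1+\delta)A_r+\epsilon$ for all $r\in H$.*
- *(Density) The measure of $H$ is $0.06\,\sigma\gamma$.*

*Proof of Theorem 3.* Let $c=1/(4C)$, and suppose that a learner with running time $2^{o(M_p)}$ exists. Given $\Phi$ on $N$ variables, use the parameters with index $n=C'N$, for a large constant $C'$. Theorem 13 then applies. Since $\Lambda\le M_p$, the reduction takes time $2^{o(N)}$.

Draw $r$ uniformly from $H$, run the learner, and accept if its output $w$ has $\mathrm{err}_r(w)\le(1+\delta)A_r+\epsilon$. In the soundness case we never accept. In the completeness case we reject with probability at most $0.01/0.06=1/6$. This contradicts Fact 10. ∎

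### 4.1 Overview of Techniques

**Previous results.** The zero-slack reduction of [DKM20] adds a direction that gives each example of a hard instance margin exactly $r$. The remaining coordinates then decide which examples clear the margin. The construction relies on this exact balance, and so it addresses only one radius.

**Our approach: a comb of levels.** We place copies of one instance at $\Theta(\Lambda)$ equally spaced margins, which we call *levels*. Each level is just heavy enough that the learner cannot afford to lose a constant fraction of it.

The difficulty is that the levels interact, since a halfspace may give up examples at one level to gain examples at another. We control this by pairing every linear form with its negation. What one member of a pair gains, the other loses, up to rounding. The learner can then profit only through the values of the forms *modulo the spacing*, and we encode NAE-3SAT in these residues.

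Finally, the intended solution must encode an assignment while keeping its norm very close to $1$. Otherwise, normalizing it would move the radius to a different level. The number of variables that fit under this constraint is $\Theta(M_p)$, and the next lemma achieves it.

### 4.2 Embedding an Assignment

We allow $L$ blocks of variables for later use. In this section $L=1$.

**Lemma 14.** *Let $N,L\ge1$ and $0<\rho\le1/3$. Suppose that $d\ge LN+1$ if $p<2$, and that $d\ge32(LN)^4\,2^{6N\rho^2}$ if $p\ge2$. One can construct, in time $\mathrm{poly}(d)$, vectors $x_\star$ and $x_i^j$ in $\mathbb B_p^d$, for $i\in[N]$ and $0\le j<L$, with the following property. For every $j$ and every $z\in[-1,1]^N$, there is $w$ with*
$$
\langle w,x_\star\rangle=1,\qquad\langle w,x_i^j\rangle=\rho z_i,\qquad\langle w,x_i^{j'}\rangle=0\quad(j'\ne j),
$$
*and*
$$
\ln\|w\|_q\le\begin{cases}N\rho^q&p<2,\\ 6N\rho^2/p&2\le p\le\infty.\end{cases}
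$$

*Proof.* For $p<2$, use distinct standard basis vectors and $w=x_\star+\rho\sum_iz_ix_i^j$.

For $p\ge2$, let $m=\lceil6N\rho^2\rceil$ and $h=\lceil N/m\rceil$. Then $m\le N$, $N\le hm\le2N$ and $3h\rho^2\le1$. Index the variables by pairs $(k,l)\in[h]\times[m]$, padding $z$ with zeros.

Let $\Omega_0$ be the space from Fact 12 with $Lh$ signs $\chi_{j,k}$. Let $\Omega=\Omega_0\times\{\pm1\}^m$, and denote the last $m$ coordinates by $s_1,\dots,s_m$. Then $|\Omega|\le d$.

We describe examples and weights as functions on $\Omega$, with norms and inner products given by expectations. Multiplying examples by $|\Omega|^{-1/p}$ and weights by $|\Omega|^{-1/q}$ converts these to the usual norms and inner product. (Our reductions leave enough room to round the first factor down to a rational number.) Set
$$
x_\star=1,\qquad x^j_{(k,l)}=\chi_{j,k}\,s_l .
$$

Fix $j$ and $z$. For each $l$, consider the linear functional
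$$
\sum_{j',k}c_{j',k}\chi_{j',k}\ \longmapsto\ \sum_kc_{j,k}\,z_{(k,l)} .
$$
By Cauchy–Schwarz and Fact 12, it has norm at most $\sqrt{3h}$ on this subspace of $L_1(\Omega_0)$. By the Hahn–Banach theorem, there is $a_l:\Omega_0\to[-\sqrt{3h},\sqrt{3h}]$ with $\mathbb E[a_l\chi_{j',k}]=z_{(k,l)}\mathbf 1[j'=j]$. Define
$$
w=\prod_{l=1}^m(1+\rho\,a_ls_l).
$$
Averaging first over $s$ gives the required inner products. Moreover $w\ge0$, $\mathbb Ew=1$ and
$$
\mathbb Ew^2\le(1+3h\rho^2)^m\le e^{6N\rho^2}.
$$
Since $0\le q-1\le1$, Jensen's inequality for the probability density $w$ gives $\mathbb Ew^q\le(\mathbb Ew^2)^{q-1}$. Thus $\|w\|_q\le(\mathbb Ew^2)^{1/p}$. ∎

### 4.3 The Reduction

**Levels.** Set $W_0=0$ and
$$
\omega_j=C(\delta W_j+\epsilon),\qquad W_{j+1}=W_j+\omega_j .
$$
Let $J$ be the largest index with $W_J\le1/2$. Each step increases $\psi(W_j)$ by an amount between $C/(1+C\delta)\ge1$ and $C$. We have $\psi(1/2)\ge\Lambda/2$ by concavity, and $\Lambda\ge1/(\delta+\epsilon)\ge4C$. It follows that
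$$
1\le\Lambda/(4C)\le J\le\Lambda .
$$
Let $P=\sigma\gamma/J$ be the spacing of the levels, so that $P\le4C\theta$.

**Vectors.** Apply Lemma 14 with $L=1$ and $\rho=2P\le1/3$, and write $x_i=x_i^0$. Because $N\le c_1M_p$ and $P\le4C\theta$, for small enough $c_1$ the bound on $\ln\|w\|_q$ is at most $P/(400\gamma)$. Hence
$$
\|w\|_q\le1+\frac{P}{200\gamma}. \tag{3}
$$
The dimension requirement holds for $p<2$ because $d\ge N+1$. For $p\ge2$, it holds because $32N^4\le\sqrt d$ and $6N\rho^2\le\frac12\log_2d$. The last inequality follows from $6N\rho^2\le pP/(400\gamma)\le p$ when $p$ is finite, and from $N\le c_1M_\infty$ when $p=\infty$.

**Forms.** Identify truth values with $\pm1$, so that a literal is a linear form $\pm z_i$. With a clause whose literals are $u_1,u_2,u_3$, associate the seven forms
$$
u_1,\quad u_2,\quad u_3,\quad 2u_1,\quad 2u_2,\quad 2u_3,\quad u_1+u_2+u_3 .
$$

**Distribution.** A sample from $\mathcal D$ is drawn as follows.

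1. Pick a level $I\in\{0,\dots,J\}$, where $\Pr[I=j]=\omega_j$ for $j<J$ and level $J$ receives the remaining mass.
2. Pick uniformly a clause, one of its seven forms $\ell$, and a sign $\pm$.
3. Output $x=(\gamma+IP)\,x_\star\pm\frac16\,\ell(x_1,\dots,x_N)$ with label $+1$.

Every example has norm at most $2\gamma+1/2\le1$.

The set $H$ consists of the radii
$$
r=\gamma+(j+t)P,\qquad j\in\{0,\dots,J-1\},\quad t\in[0.26,0.32],
$$
and for such a radius we put $A_r=W_j+\omega_j/2$. The density claim is immediate. From now on, fix $r\in H$ and the corresponding $j$ and $t$.

### 4.4 Completeness

Let $z\in\{\pm1\}^N$ satisfy $\Phi$, and let $w$ be given by Lemma 14. Every form has $|\ell(z)|\in\{1,2\}$. Therefore $\langle w,x\rangle=\gamma+(I+s)P$, where $|s|\in\{1/3,2/3\}$ and the sign of $s$ is uniform and independent of $I$.

By (3), $r\|w\|_q\le r+P/100$. So $w/\|w\|_q$ errs only if $I+s\le j+0.33$. This requires $I<j$ when $s>0$, and $I<j+1$ when $s<0$. Hence
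$$
\mathrm{OPT}_r\le\frac{W_j+W_{j+1}}2=A_r .
$$

### 4.5 Soundness

Fix any $w\in\mathbb B_q^d$, and let $z_i=\langle w,x_i\rangle/(6P)$. Call a form $\ell$ *bad* if $\ell(z)$ is within $1/4$ of an integer. We show that bad forms are costly, and then that there are many of them.

**Lemma 15.** *Conditioned on any form $\ell$, the error of $w$ is at least $A_r$. If $\ell$ is bad, it is at least $A_r+\omega_j/2$.*

*Proof.* Let $s=\ell(z)$. Since $\langle w,x_\star\rangle\le1$, we have $\langle w,x\rangle\le\gamma+(I\pm s)P$. For an integer $a$, write $W(a)=\Pr[I<a]$. The conditional error is then at least $\frac12(W(a)+W(b))$, where
$$
a=j+1+\lfloor t-s\rfloor,\qquad b=j+1+\lfloor t+s\rfloor .
$$
The two floors sum to an integer greater than $2t-2$, so $a+b\ge2j+1$. If $s$ is within $1/4<t$ of an integer $k$, the floors are at least $-k$ and $k$, so $a+b\ge2j+2$.

If $\max\{a,b\}>J$, the error is at least $1/2\ge W_{j+1}=A_r+\omega_j/2$. Otherwise, extend $W$ linearly between the integers. It is nondecreasing and convex on $(-\infty,J]$, because $0\le\omega_0\le\dots\le\omega_{J-1}$. The error is thus at least $W((a+b)/2)$. Finally, $W(j+\frac12)=A_r$ and $W(j+1)=A_r+\omega_j/2$. ∎

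**Lemma 16.** *In the soundness case, a random form is bad with probability at least $\zeta/7$.*

*Proof.* The forms have integer coefficients, so reducing each $z_i$ modulo $1$ into $[-1/2,1/2]$ does not change which forms are bad. Do this, and consider a clause violated by the assignment $(\mathrm{sgn}(z_i))_i$.

Suppose that none of its first six forms is bad. Then each of its literals has $1/4<|u_k(z)|<3/8$. The three values have the same sign, so their sum has absolute value in $(3/4,9/8)$. The seventh form is therefore bad. Thus every violated clause has a bad form. ∎

The two lemmas give $\mathrm{OPT}_r\ge A_r+\zeta\omega_j/14$. On the other hand,
$$
\delta A_r+\epsilon=\frac{\omega_j}{C}+\frac{\delta\omega_j}2\le\frac{2\omega_j}{C}\le\frac{\zeta\omega_j}{15}.
$$
This completes the proof of Theorem 13. ∎

## 5 Lower Bound for Every Constant Ratio

For Theorem 4, we give each level its own block of variables and make it much heavier than all lower levels together. The instance placed at each level is a variant of the reduction of Arora et al. [ABSS97].

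**Lemma 17.** *For every constant $R\ge1$, there are a constant $\mu>0$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula of size $n$ to a number $\beta\ge\mu$ and a list of linear forms in $N=n^{1+o(1)}$ variables, each with coefficients of $L_1$ norm at most $1$.*

- *(Completeness) If the formula is satisfiable, some $z\in[-1,1]^N$ has $\ell(z)\ge\mu$ for all but a $\beta$ fraction of the forms.*
- *(Soundness) Otherwise, every $z\in\mathbb R^N$ has $\ell(z)\le0$ for at least an $R\beta$ fraction of the forms.*

*Proof.* Let $s=\lceil4R\rceil$, and apply Theorem 11 with $\xi=1/(2s^2)$. Introduce a variable $z_{u,a}$ for each vertex $u$ and label $a$. For each edge $(u,v)$, list the following forms, divided by $2|\Sigma|$:

- the forms $-z_{u,a}$ and $-z_{v,a}$, for every $a\in\Sigma$;
- $s$ copies of $\sum_{a\notin A}z_{u,a}+\sum_{a\notin A'}z_{v,a}$, for every $A,A'\subseteq\Sigma$ such that $A\times A'$ contains no satisfying pair.

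Let $\beta$ be $2|E|$ divided by the length of the list. Each edge contributes $O(1)$ forms, so $\beta=\Omega(1)$.

Given a labeling that satisfies every edge, set $z_{u,a}=1$ if $a$ is the label of $u$, and $z_{u,a}=-1/(4|\Sigma|)$ otherwise. Every form of the second kind contains a variable equal to $1$. Hence all but two forms per edge have value at least $1/(8|\Sigma|^2)$. This proves completeness for a small enough constant $\mu$.

For soundness, fix $z$ and let $A_u=\{a:z_{u,a}\ge0\}$. Suppose that fewer than $s$ forms of an edge $(u,v)$ are nonpositive. The forms of the first kind show that $|A_u|+|A_v|<s$. Those of the second kind show that $A_u\times A_v$ contains a satisfying pair.

Choosing a uniformly random label from each nonempty $A_u$ satisfies such an edge with probability at least $1/s^2$. So at most half of the edges are of this type, and at least $s|E|/2\ge2R|E|$ forms are nonpositive. ∎

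*Proof of Theorem 4.* Apply Lemma 17 with $R=2\alpha+2$. For a large constant $C''$, set
$$
J=\lceil C''N^{1/k_p}\rceil,\qquad P=\sigma\gamma/J,\qquad\rho=2P/\mu .
$$
Apply Lemma 14 with $L=J$, in the smallest dimension it allows. For $p<2$, the choice of $J$ gives $N\rho^q\le\kappa P/2$. For $p=\infty$, the weight vector has norm $1$. In both cases,
$$
\|w\|_q\le1+\kappa P,\qquad\log d=O(N^{1/k_p}).
$$
For $p=\infty$, the dimension bound uses $N\rho^2=O(N^{1/3})$.

Let $K=1+\lceil1/\beta\rceil$. To sample from $\mathcal D$, pick $j\in\{0,\dots,J-1\}$ with probability $\omega_j$ proportional to $K^j$, pick a uniform form $\ell$, and output
$$
x=(\gamma+jP)\,x_\star+\tfrac12\,\ell(x_1^j,\dots,x_N^j)
$$
with label $+1$. Again $\|x\|_p\le1$. Put $\epsilon=\beta K^{-J}$. Then for every $j$,
$$
\sum_{i<j}\omega_i\le\beta\omega_j,\qquad\epsilon\le\beta\omega_j .
$$

Consider a radius $r=\gamma+(j+t)P$ with $0\le t\le1-\kappa/2$.

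**Completeness.** Embed the vector $z$ from Lemma 17 in block $j$. Then $\langle w,x\rangle\ge\gamma+(j+1)P$ on all levels above $j$, and on all but a $\beta$ fraction of level $j$. Since $r\le1/3$,
$$
r\|w\|_q\le r+\kappa P/3<\gamma+(j+1)P .
$$
Hence $\mathrm{OPT}_r\le2\beta\omega_j$, and $\alpha\,\mathrm{OPT}_r+\epsilon\le(2\alpha+1)\beta\omega_j$.

**Soundness.** For $w\in\mathbb B_q^d$, put $z_i=\langle w,x_i^j\rangle$. Every example of level $j$ with $\ell(z)\le0$ has $\langle w,x\rangle\le\gamma+jP\le r$. Hence $\mathrm{err}_r(w)\ge(2\alpha+2)\beta\omega_j$.

Now run the supposed learner at a random radius. Accept if $t\le1-\kappa/2$ and its output has error at most $(2\alpha+1)\beta\omega_j$. A satisfiable formula is accepted with probability at least $\kappa/2$, and an unsatisfiable formula is never accepted. Constantly many repetitions therefore decide 3SAT.

We have $\log(d/\epsilon)=O(N^{1/k_p})$, so the total time is $2^{O(N^{\max\{1,k\}/k_p})}=2^{o(n)}$. This contradicts ETH. ∎

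## 6 Conclusions and Open Problems

We determined, up to a constant in the exponent and assuming Gap-ETH, the time needed to learn a robust halfspace properly at a typical radius with no slack. For a constant-factor approximation with $2\le p<\infty$, the hardness that motivates the slack is confined to a small fraction of the radii. For the other $L_p$ norms considered here, one distribution can be superpolynomially hard at nearly all radii. Several questions remain.

- Our lower bounds concern proper learners. Is there a polynomial-time improper learner at a typical radius for $L_\infty$ perturbations?
- Theorem 3 requires an approximation ratio close to $1$. Theorem 4 allows any constant ratio, but it loses slightly in the exponent and does not cover $2\le p<\infty$. How does the optimal exponent depend on a large ratio?
- For finite $p$, our algorithm uses the geometry of the norm only through the smoothness inequality (2). Which families of norms admit polynomial-time learning at a typical radius?
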